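\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ual}{\underline{\alpha}}
\newcommand{\ol}{\overline}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\boxspan}{\mathit{span}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{abstract}
A symbolic model of a control system can be built without a grid on the state space, by taking the last $N$ quantized inputs as its state. Zamani, Tkachev, and Abate (arXiv:1602.01358, Theorem 5.7) gave a condition for such a model to be approximately bisimilar, in the $q$th moment, to a sampled stochastic control system. In their setting the coefficients are Lipschitz, the input set is a finite union of boxes, $q\geq2$, and there is a convex incremental Lyapunov function with bounded Hessian. We show that the theorem as stated has a two-line proof, because its global continuity assumption on the Lyapunov function contradicts the other hypotheses. If that assumption is made only on an arbitrary fixed compact set, the theorem is false. We then delete the assumption and prove, from a single Taylor inequality, that the same relation is an approximate bisimulation under a corrected explicit condition. The original condition remains sufficient when the continuity assumption holds on a compact set whose diameter exceeds an explicit, parameter-dependent bound; this statement contains the original theorem and has satisfiable hypotheses. In a scalar example, noise imposes a positive lower bound on the error of every finite abstraction, and the corrected condition attains this bound asymptotically for small noise.
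\end{abstract}

\title[A Short Proof and a Repair of a Bisimulation Theorem]{A Short Proof and a Repair of a Bisimulation Theorem for Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Controllers for temporal logic specifications can be computed automatically on finite transition systems. To use such a controller on a continuous plant, one needs a finite \emph{symbolic model} whose behavior stays within a known distance of that of the plant. Approximate bisimulation \cite{GP07} expresses this requirement, and for incrementally stable systems it is usually established through sublevel sets of an incremental Lyapunov function \cite{GPT10}.

Symbolic models based on a state grid were constructed for switched systems in \cite{GPT10} and for stochastic control systems in \cite{ZMEM14}. Le Corronc, Girard, and G\"ossler \cite{CGG13} replaced the grid by finite sequences of modes. Their idea was carried over to infinite dimensional systems \cite{Gir14}, stochastic switched systems \cite{ZAG15}, stochastic control systems \cite{ZTA14,ZTA16}, and retarded jump-diffusions \cite{JZ17}. This paper concerns the main theorem of Zamani, Tkachev, and Abate \cite[Theorem 5.7]{ZTA16}. Its proof imports two estimates from \cite{ZMEM14}, one between two noisy solutions and one between a noisy and a noise-free solution. It joins them, once for each direction of the bisimulation, through a concave modulus of continuity $\hg$ of the Lyapunov function.

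We work in the same setting: Lipschitz coefficients, a finite union of boxes as input set, $q\geq2$, and a convex Lyapunov function with bounded Hessian. We first prove the theorem exactly as stated (Theorem \ref{thm:printed}). The proof takes two lines, for a degenerate reason: the Lyapunov function grows quadratically, so it has no global concave modulus. The obvious remedy, suggested in \cite{ZTA16}, is to ask for the modulus only on a compact set. For an arbitrary compact set this makes the theorem false (Section \ref{sec:ex}). A useful version must therefore change either the numerical condition or the hypothesis on the compact set.

We provide both versions with one short argument. Theorem \ref{thm:main} keeps the symbolic model and the relation of \cite{ZTA16}, has no modulus $\hg$, and corrects the numerical condition. Its proof compares the noisy solution directly with one noise-free arc, uses one Taylor inequality twice, and treats both directions of the bisimulation at once. It uses no result of \cite{ZMEM14} or \cite{ZTA16}. Corollary \ref{cor:compact} then recovers the original condition, with its constants unchanged, when the modulus exists on a sufficiently large compact set. Theorem \ref{thm:printed} is a special case of this corollary.

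The construction of the symbolic model is due to \cite{CGG13,ZTA14}. The direct mean-square comparison of noisy and noise-free trajectories appears in Pham, Tabareau, and Slotine \cite[Section 2.4]{PTS09}, for quadratic Lyapunov functions and bounded diffusion. The use of Hessian bounds to control the It\^o term comes from \cite[Lemma 3.7]{ZMEM14}, and our last step is the discriminant argument behind Glaeser's inequality \cite{Gla63}. In discrete time, approximate bisimulations between a stochastic system and its noise-free version are studied in \cite{SBSJS26}. All our statements about \cite{ZTA16} and \cite{ZMEM14} refer to the arXiv versions; we have not checked the journal versions.

\section{Stochastic Control Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm of a vector and for the induced norm of a matrix. Class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty[$ that vanish at $0$. A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases strictly in $r$, and decreases to $0$ in $t$.

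A box is a product of compact intervals of positive length. For a finite union of boxes $\U\subset\R^m$, let $\boxspan(\U)$ be the shortest side length of these boxes, and let $[\U]_\mu=\U\cap\mu\mathbb Z^m$. If $0<\mu\leq\boxspan(\U)$, every point of $\U$ is within distance $\mu$ of $[\U]_\mu$.

We write $D^+g(t)=\limsup_{\delta\downarrow0}(g(t+\delta)-g(t))/\delta$. A continuous function with $D^+g\leq0$ on an interval is nonincreasing there.

\subsection{Stochastic control systems}
Let $W$ be a $p$-dimensional Brownian motion with respect to a filtration $(\F_t)_{t\geq0}$ satisfying the usual conditions.

\begin{definition}
A stochastic control system $\Sigma$ is an equation
\begin{equation}\label{sde}
\mathrm d\xi=f(\xi,\upsilon)\dd t+\sigma(\xi)\dd W_t
\end{equation}
on $\R^n$, $n\geq1$. The input $\upsilon$ is a measurable curve in a finite union of boxes $\U$, the drift $f$ is Lipschitz, and $\sigma:\R^n\to\R^{n\times p}$ is Lipschitz with constant $Z>0$.
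\end{definition}

For a square-integrable initial condition $a$, equation \eqref{sde} has a unique solution $\xi_{a\upsilon}$, which is continuous in mean square \cite[Section 5.2]{Oks03}. We write $\ol\xi_{x\upsilon}$ for the solution of $\dot y=f(y,\upsilon)$ with $y(0)=x\in\R^n$.

\section{Incremental Stability}

The following notion is taken from \cite{ZMEM14}.

\begin{definition}\label{def:lyap}
Let $q\geq1$. A continuous function $V:\R^n\times\R^n\to[0,\infty[$, of class $C^2$ off the diagonal, is a $\delta$-ISS-M$_q$ Lyapunov function for $\Sigma$ if there are $\kappa>0$ and $\ual,\ol\alpha,\rho\in\mathcal K_\infty$ such that:
\begin{itemize}
\item[(i)] $\ual$ is convex and $\ol\alpha$ is concave;
\item[(ii)] $\ual(\|x-y\|^q)\leq V(x,y)\leq\ol\alpha(\|x-y\|^q)$ for all $x,y$;
\item[(iii)] for all $x\neq y$ and $u,u'\in\U$, with $G=\left[\begin{smallmatrix}\sigma(x)\\ \sigma(y)\end{smallmatrix}\right]$,
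\[
\partial_xV\,f(x,u)+\partial_yV\,f(y,u')+\tfrac12\Tr(G^T\,\nabla^2V\,G)\leq-\kappa V(x,y)+\rho(\|u-u'\|).
\]
\end{itemize}
\end{definition}

Since $\ual$ is convex and $\ual(0)=0$,
\begin{equation}\label{scale}
\ual(cs)\geq c\,\ual(s)\qquad(c\geq1,\ s\geq0).
\end{equation}
Theorem 5.7 of \cite{ZTA16} takes the following requirement from Lemma 3.4 of that paper.

\begin{assumption}\label{ass}
We have $q\geq2$, and there is a positive semidefinite matrix $P$ such that, at every point of $\R^n\times\R^n$, the Hessian $\nabla^2V$ exists and is positive semidefinite, and $\partial_{x,x}V\preceq P$.
\end{assumption}

Put $\lambda=\max_{\|z\|\leq1}\frac12z^TPz$. For $S\in\R^{n\times p}$, averaging $\frac12(S\zeta)^TP(S\zeta)$ over $\zeta\in\{-1,1\}^p$ gives
\begin{equation}\label{trace}
\tfrac12\Tr(S^TPS)\leq\lambda\|S\|^2.
\end{equation}

\begin{lemma}\label{lem:v}
Let $V$ be a $\delta$-ISS-M$_q$ Lyapunov function satisfying Assumption \ref{ass}, and put $v(z)=V(z,0)$. Then $V(x,y)=v(x-y)$, and for all $x,y,z,d\in\R^n$ and $u,u'\in\U$,
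\begin{gather}
v(z+d)\leq v(z)+\nabla v(z)\cdot d+\tfrac12d^TPd,\label{taylor}\\
\nabla v(x-y)\cdot\big(f(x,u)-f(y,u')\big)\leq-\kappa v(x-y)+\rho(\|u-u'\|).\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
The function $V$ is convex and vanishes on the diagonal. Hence $V(x+z,y+z)\leq(1-t)V(\frac{x}{1-t},\frac{y}{1-t})$ for $0<t<1$. Letting $t\to0$ gives $V(x+z,y+z)\leq V(x,y)$, and translating back by $-z$ gives equality. Inequality \eqref{taylor} is Taylor's theorem. For $x\neq y$, inequality \eqref{drift} is (iii) without its nonnegative trace term. For $x=y$ it holds because $v(0)=0$ and $\nabla v(0)=0$.
\end{proof}

In particular $v(z)\leq\lambda\|z\|^2$, so $\lambda>0$. Also $\nabla v$ is Lipschitz, since $0\preceq\nabla^2v\preceq P$. By (ii) and \eqref{scale}, the quadratic bound forces $q=2$; we keep the letter $q$ to match \cite{ZTA16}.

\subsection{The noise term of the original theorem}
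The condition in \cite{ZTA16} involves $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ for which
\begin{equation}\label{iss}
\EE\|\xi_{a\upsilon}(t)-\xi_{a'\upsilon'}(t)\|^q\leq\beta(\EE\|a-a'\|^q,t)+\gamma(\|\upsilon-\upsilon'\|_\infty).
\end{equation}
Our proofs do not use \eqref{iss}. Put
\[
C=\tfrac12\|\sqrt P\|^2n\min\{n,p\},\qquad \gamma_0=\gamma\Big(\max_{u\in\U}\|u\|\Big)>0,
\]
and note that $C\geq\lambda$. Define
\begin{align*}
h_x(t)&=\ual^{-1}\Big(CZ^2\int_0^t\ex^{-\kappa t}\big(\beta(\|x\|^q,s)+\gamma_0\big)^{2/q}\dd s\Big),\\
\widetilde h_x(t)&=\ual^{-1}\Big(CZ^2\int_0^t\ex^{-\kappa(t-s)}\big(\beta(\|x\|^q,s)+\gamma_0\big)^{2/q}\dd s\Big).
\end{align*}
The first function is the one in \cite{ZTA16}. The second has the kernel given by variation of constants. Both are positive for $t>0$, and neither is needed for Theorem \ref{thm:main}.

\section{Systems and Approximate Bisimulation}

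A \emph{system} consists of states, labelled transitions between them, and an output map $H$ into a space with a distance $\mathbf d$. It is \emph{finite} if it has finitely many states and labels. Initial states play no role in the theorems below, so we omit them.

\begin{definition}[\cite{GP07}]\label{def:bisim}
Let $S_a$ and $S_b$ have the same output space. A relation $R$ between their states is an $\ve$-approximate simulation relation from $S_a$ to $S_b$ if, for every $(x_a,x_b)\in R$:
\begin{itemize}
\item[(i)] $\mathbf d(H_a(x_a),H_b(x_b))\leq\ve$;
\item[(ii)] for each successor $x_a'$ of $x_a$ there is a successor $x_b'$ of $x_b$ with $(x_a',x_b')\in R$.
\end{itemize}
It is an $\ve$-approximate bisimulation relation if, in addition, $R^{-1}$ is such a relation from $S_b$ to $S_a$.
\end{definition}

\section{Symbolic Models for Stochastic Control Systems}

\subsection{The sampled system and its symbolic model}
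Outputs are $\R^n$-valued random variables, with $\mathbf d(y,y')=(\EE\|y-y'\|^q)^{1/q}$. Points of $\R^n$ are regarded as constant random variables.

Fix $\tau>0$. The states of the sampled system $S_\tau(\Sigma)$ are the random variables that are $\F_{k\tau}$-measurable for some integer $k\geq0$, and its output map is the identity. (Other random variables would have no successor, which \cite{ZTA16} excludes by a standing assumption.) For such a state $x$ and index $k$, a $u$-successor is the value at time $(k+1)\tau$ of the solution of \eqref{sde} started from $x$ at time $k\tau$ under the constant input $u\in\U$.

Fix also $0<\mu\leq\boxspan(\U)$, an integer $N\geq1$, and $x_s\in\R^n$, and write $\q=(\tau,\mu,N,x_s)$. The states of the symbolic model $\ol S_\q(\Sigma)$ are the words $w=(u_1,\dots,u_N)\in[\U]_\mu^N$. For $u\in[\U]_\mu$, the $u$-successor of $w$ is $w^u=(u_2,\dots,u_N,u)$. The output is $\ol H(w)=\ol\xi_{x_sw}(N\tau)$, where each letter of $w$ is applied for time $\tau$. Put
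\[
\eta=\max_{w,u}\big\|\ol\xi_{\ol H(w)u}(\tau)-\ol H(w^u)\big\|,\qquad
\varsigma=\max_{w,u}\ \max_{0\leq t\leq\tau}\big\|\sigma\big(\ol\xi_{\ol H(w)u}(t)\big)\big\|,
\]
where $w\in[\U]_\mu^N$ and $u\in[\U]_\mu$. Both numbers are computed from finitely many noise-free arcs. The first is the one used in \cite{ZTA16}.

Given a precision $\ve>0$, we write
\[
A=\ual(\ve^q),\qquad\theta=\frac{1-\ex^{-\kappa\tau}}{\kappa},\qquad K=\rho(\mu)+\lambda(\varsigma+Z\ve)^2.
\]
All the results concern the relation of \cite{ZTA16},
\[
R=\big\{(x,w)\ \big|\ \EE\,V(x,\ol H(w))\leq A\big\}.
\]

\subsection{Main results}
The continuity assumption of \cite{ZTA16} is that, for some concave $\hg\in\mathcal K_\infty$,
\begin{equation}\label{modulus}
|V(x,y)-V(x,z)|\leq\hg(\|y-z\|)\qquad(x,y,z\in\D),
\end{equation}
with $\D=\R^n$. It forces $\hg$ to be steep when $\D$ is large.

\begin{lemma}\label{lem:growth}
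Let $V$ be a $\delta$-ISS-M$_q$ Lyapunov function with $q\geq2$. If \eqref{modulus} holds on a compact set $\D$ of diameter $\Lambda\geq\ve$, then $\hg(s)\geq A\Lambda s/\ve^2$ for $0\leq s\leq\Lambda$.
\end{lemma}

\begin{proof}
Take $x,y\in\D$ at distance $\Lambda$, and $z=x$. By \eqref{scale}, $\hg(\Lambda)\geq V(x,y)\geq\ual(\Lambda^q)\geq A\Lambda^2/\ve^2$. By concavity, $\hg(s)\geq s\hg(\Lambda)/\Lambda$.
\end{proof}

We can now prove the original statement.

\begin{theorem}[{\cite[Theorem 5.7]{ZTA16}}]\label{thm:printed}
Suppose that $f(0,0)=0$ and $\sigma(0)=0$. Let $V$ be a $\delta$-ISS-M$_q$ Lyapunov function satisfying Assumption \ref{ass} and \eqref{modulus} with $\D=\R^n$. If
\begin{equation}\label{printed}
\ex^{-\kappa\tau}A+\frac{\rho(\mu)}{\ex\kappa}+\hg\Big(h_{x_s}((N+1)\tau)^{1/q}+\eta\Big)\leq A,
\end{equation}
then $R$ is an $\ve$-approximate bisimulation relation between $S_\tau(\Sigma)$ and $\ol S_\q(\Sigma)$.
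\end{theorem}

\begin{proof}
Lemma \ref{lem:growth} gives $\hg(\ve)\geq A\Lambda/\ve$ for every $\Lambda\geq\ve$, which is impossible. So no system satisfies the hypotheses.
\end{proof}

This proof is complete, but it certifies no symbolic model. The next theorem does. It needs neither \eqref{modulus} nor the conditions $f(0,0)=0$ and $\sigma(0)=0$.

\begin{theorem}\label{thm:main}
Let $V$ be a $\delta$-ISS-M$_q$ Lyapunov function for $\Sigma$ satisfying Assumption \ref{ass}. If
\begin{equation}\label{cond}
\ex^{-\kappa\tau}A+\theta K+2\eta\sqrt{\lambda A}\leq A,
\end{equation}
then $R$ is an $\ve$-approximate bisimulation relation between $S_\tau(\Sigma)$ and $\ol S_\q(\Sigma)$.
\end{theorem}

The proof is given in the Appendix. It applies \eqref{taylor} once along a noise-free arc, and once to the jump of size at most $\eta$ at the end of the arc.

Conditions written in terms of $\hg$ follow, because by Lemma \ref{lem:growth} they are stronger than \eqref{cond} once $\D$ is large enough.

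\begin{corollary}\label{cor:compact}
Let $V$ be as in Theorem \ref{thm:main}, and let \eqref{modulus} hold on a compact set $\D$ of diameter $\Lambda\geq2\ve^2\sqrt{\lambda/A}$. Then $R$ is an $\ve$-approximate bisimulation relation in each of the following cases.
\begin{itemize}
\item[(a)] The original condition \eqref{printed} holds, and
\[
\Lambda\geq\frac{\ve^2\theta K}{A\,h_{x_s}((N+1)\tau)^{1/q}}.
\]
\item[(b)] We have $\Lambda\geq\ve(\varsigma+Z\ve)/(Z\gamma_0^{1/q})$, and
\begin{equation}\label{repaired}
\ex^{-\kappa\tau}A+\theta\rho(\mu)+\hg\Big(\widetilde h_{x_s}((N+1)\tau)^{1/q}+\eta\Big)\leq A.
\end{equation}
\end{itemize}
\end{corollary}

The proof is given in the Appendix.

\begin{remark}
If \eqref{modulus} holds on $\R^n$, it holds on compact sets of every diameter. So case (a) contains Theorem \ref{thm:printed}, with its constants unchanged. Section \ref{sec:ex} shows that the hypotheses of both cases can be met. In (a) the required diameter may tend to infinity with $N$, and the same section shows that a fixed diameter does not suffice.
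\end{remark}

\subsection{Relationship with the original proof}
The constant $1/(\ex\kappa)$ in \eqref{printed} comes from \cite[(3.3)]{ZMEM14}. There, an integrated form of $\dot g\leq-\kappa g+c$ is used to conclude that $g(t)\leq\ex^{-\kappa t}(g(0)+ct)$. The correct bound is
\[
g(t)\leq\ex^{-\kappa t}g(0)+c\int_0^t\ex^{-\kappa(t-s)}\dd s.
\]
The functions $h_x$ and $\widetilde h_x$ differ in the same way. Thus \eqref{repaired} is \eqref{printed} with this correction made in both places, and case (b) shows that Theorem \ref{thm:main} implies the corrected statement on every set $\D$ of the indicated diameter.

The proof of Theorem \ref{thm:main} has no auxiliary noisy solution, no moment bound over the horizon $(N+1)\tau$, and no functions $\beta$, $\gamma$, $h_x$, $\hg$. The relation $R$ itself keeps the solution close to the noise-free arc, and this is enough to bound the diffusion term. We do not reprove the variants in \cite{ZTA16} that use random outputs or dispense with Lyapunov functions.

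\section{Examples}\label{sec:ex}

\subsection{A scalar system with noise}
For $0<Z\leq1$ consider
\begin{equation}\label{example}
\mathrm d\xi=(\upsilon-\xi)\dd t+Z\xi\dd W_t,\qquad\U=[0,1],
\end{equation}
with $x_s=0$, $q=2$, and $V(x,y)=(x-y)^2$. The left side of Definition \ref{def:lyap}(iii) equals $-(2-Z^2)V+2(x-y)(u-u')$. So we may take $\ual(r)=\ol\alpha(r)=r$, any $0<\kappa<2-Z^2$, and $\rho(r)=r^2/(2-Z^2-\kappa)$. Here $P=2$, $\lambda=C=1$, and $A=\ve^2$. The noise-free arcs stay in $[0,1]$, so $\varsigma\leq Z$, and solving the linear equation gives $\eta\leq\ex^{-N\tau}$.

For any $\tau$, condition \eqref{cond} holds for small $\mu$ and large $N$ as soon as $Z^2(1+\ve)^2<\kappa\ve^2$. For $Z<1$, Theorem \ref{thm:main} therefore reaches every precision
\begin{equation}\label{upper}
\ve>\frac{Z}{\sqrt{2-Z^2}-Z}.
\end{equation}
No finite model does much better when $Z$ is small, even with random outputs.

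\begin{proposition}\label{prop:floor}
Let $\Sigma$ be the system \eqref{example}, and let $q=2$. Suppose that an $\ve$-approximate simulation relation from $S_\tau(\Sigma)$ to a finite system contains a pair whose first entry is square integrable and $\F_0$-measurable. Then $\ve\geq Z/\sqrt{2-Z^2}$.
\end{proposition}

The proof is given in the Appendix. The ratio of this bound to the one in \eqref{upper} tends to $1$ as $Z\to0$. The persistence of noise in mean-square comparisons is well known; see \cite[Section 2.3]{PTS09}.

Now fix $\kappa=\frac12$ and $\rho(r)=2r^2$, which are admissible for all $Z\leq1$. By It\^o's formula, \eqref{iss} holds with $\beta(r,t)=r\ex^{-t/2}$ and $\gamma(r)=4r^2$. Hence
\[
h_0(t)=4Z^2t\,\ex^{-t/2},\qquad\widetilde h_0(t)\leq8Z^2.
\]
On an interval of length $\Lambda$, inequality \eqref{modulus} holds with $\hg(s)=2\Lambda s$.

\emph{The original condition fails on a fixed compact set.} Since $h_0(t)\to0$ as $t\to\infty$, for any fixed $\hg$, $\tau$, and $\ve$, condition \eqref{printed} holds for small $\mu$ and large $N$. The relation $R$ contains the pairs $(\ol H(w),w)$. By Proposition \ref{prop:floor}, it is not an $\ve$-approximate bisimulation relation if $\ve<Z/\sqrt{2-Z^2}$. So Theorem \ref{thm:printed} becomes false if $\R^n$ is replaced by a fixed compact set. The proposition also rules out the claim, made in \cite[Subsection 5.2]{ZTA16}, that every precision can be achieved.

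\emph{Both cases of Corollary \ref{cor:compact} occur.} Fix $\tau$ and $\ve\leq\frac12$. For (a), put $r=h_0((N+1)\tau)^{1/2}$ and take an interval of length $\Lambda=\theta K/r$. For large $N$ we have $\Lambda\geq2\ve$ and $\eta\leq r$, so $\hg(r+\eta)\leq4\theta K$. As $K\leq2\mu^2+Z^2(1+\ve)^2$, condition \eqref{printed} then holds provided $Z$ and $\mu$ were chosen small. For (b), the set $\D=[0,1]$ is large enough, and \eqref{repaired} holds for small $Z$ and $\mu$ and large $N$.

\subsection{A scalar system without noise}
The coefficient $\theta$ in \eqref{cond} cannot be replaced by $1/(\ex\kappa)$. Consider $\dot x=u-x$ with $\U=[0,1.9]$, $\q=(3,1,1,0)$, and $\ve=0.7$. Take $q=2$, $V=(x-y)^2$, $\ual(r)=r$, $\kappa=1$, $\rho(r)=r^2$, $P=2$, and $Z=0.1$. Then $\varsigma=0$ and $\eta\leq\ex^{-3}$. With $1/(\ex\kappa)$ in place of $\theta$, the left side of \eqref{cond} is below $0.47$, while $A=0.49$.

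However, the outputs of the symbolic model are $0$ and $1-\ex^{-3}$. The state $0$ is related to the word $(0)$, and the input $1.9$ takes it to $1.9(1-\ex^{-3})$. This point is more than $0.85$ away from both outputs, so $R$ is not a $0.7$-approximate simulation relation.

\section{Conclusions}
The main theorem of \cite{ZTA16} is true as stated because its hypotheses are inconsistent. For convex Lyapunov functions with bounded Hessian, its symbolic model and its relation are nevertheless correct under condition \eqref{cond}, and the proof needs only Taylor's theorem and one scalar differential inequality. The noise term in this condition does not vanish as the horizon grows. Proposition \ref{prop:floor} shows that, in general, no finite abstraction in the mean-square distance can avoid such a term.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

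\begin{proof}[Proof of Theorem \ref{thm:main}]
For a random vector $z$, Jensen's inequality gives $\ual(\EE\|z\|^q)\leq\EE\,v(z)$. By \eqref{scale},
\begin{equation}\label{moment}
\EE\|z\|^q\leq\ve^q\max\{1,\EE\,v(z)/A\}.
\end{equation}
This proves condition (i) of Definition \ref{def:bisim} and shows that related states are square integrable.

Let $(x,w)\in R$, $u\in\U$, and $u'\in[\U]_\mu$, with $\|u-u'\|\leq\mu$. We show that every $u$-successor of $x$ is related to $w^{u'}$. This gives condition (ii) in both directions, since each $u$ has such a $u'$, and for a given $u'$ we can take $u=u'$.

Shift time so that the transition starts at $0$, and put
\[
\xi=\xi_{xu},\qquad y=\ol\xi_{\ol H(w)u'},\qquad z=\xi-y,\qquad g(t)=\EE\,v(z(t)).
\]
Then $g$ is continuous and $g(0)\leq A$.

\emph{Along the arc.} Apply \eqref{taylor} at $z(t)$ to the increment
\[
z(t+\delta)-z(t)=\int_t^{t+\delta}\big(f(\xi,u)-f(y,u')\big)\dd s+\int_t^{t+\delta}\sigma(\xi)\dd W_s,
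\]
take expectations, divide by $\delta$, and let $\delta\downarrow0$. Both integrands are continuous in mean square, and the stochastic integral is orthogonal to $\nabla v(z(t))$. By the It\^o isometry,
\[
D^+g\leq\EE\big[\nabla v(z)\cdot(f(\xi,u)-f(y,u'))\big]+\tfrac12\EE\Tr\big(\sigma(\xi)^TP\sigma(\xi)\big).
\]
Bound the first term by \eqref{drift} and the second by \eqref{trace}. Since $\|\sigma(\xi)\|\leq\varsigma+Z\|z\|$, Minkowski's inequality and \eqref{moment}, with $q\geq2$, give $\EE\|\sigma(\xi)\|^2\leq(\varsigma+Z\ve)^2\max\{1,g/A\}$. Therefore
\[
D^+g\leq-\kappa g+K\max\{1,g/A\}\qquad\text{on }[0,\tau[.
\]
Condition \eqref{cond} implies $K\leq\kappa A$. So $D^+g\leq0$ wherever $g\geq A$, and $g$ never exceeds $A$. Consequently $D^+g\leq-\kappa g+K$, the function $\ex^{\kappa t}(g-K/\kappa)$ is nonincreasing, and
\begin{equation}\label{end}
0\leq g(\tau)\leq\ex^{-\kappa\tau}A+\theta K\leq A-2\eta\sqrt{\lambda A}.
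\end{equation}

\emph{At the jump.} Put $d=y(\tau)-\ol H(w^{u'})$, so that $\|d\|\leq\eta$, and put $b=\EE[\nabla v(z(\tau))\cdot d]$. By \eqref{taylor}, for every real $s$,
\[
0\leq\EE\,v(z(\tau)+sd)\leq g(\tau)+bs+\lambda\eta^2s^2.
\]
The polynomial on the right is nonnegative, so $b^2\leq4\lambda\eta^2g(\tau)$. Taking $s=1$,
\[
\EE\,V\big(\xi(\tau),\ol H(w^{u'})\big)\leq\big(\sqrt{g(\tau)}+\eta\sqrt\lambda\big)^2\leq A.
\]
The last inequality holds because \eqref{end} gives $\eta\sqrt\lambda\leq\sqrt A$ and $g(\tau)\leq(\sqrt A-\eta\sqrt\lambda)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compact}]
We verify \eqref{cond}. Evaluating $v$ at a vector of norm $\ve$ gives $A\leq\lambda\ve^2$, so $\Lambda\geq2\ve$. Let $r+\eta$ be the argument of $\hg$ in \eqref{printed} or \eqref{repaired}, according to the case. By Lemma \ref{lem:growth}, $\hg(r+\eta)\leq A<\hg(\Lambda)$. Hence $r+\eta<\Lambda$, and the same lemma gives
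\begin{equation}\label{split}
A\geq\hg(r+\eta)\geq\frac{A\Lambda}{\ve^2}(r+\eta)\geq\frac{A\Lambda r}{\ve^2}+2\eta\sqrt{\lambda A}.
\end{equation}
In case (a), $A\Lambda r/\ve^2\geq\theta K$ by hypothesis, and \eqref{cond} follows.

In case (b), \eqref{split} gives $r\leq\ve^2/\Lambda\leq\ve$. By the definition of $\widetilde h$, the inequality $C\geq\lambda$, and \eqref{scale},
\[
\theta\lambda Z^2\gamma_0^{2/q}\leq\ual(r^q)\leq\frac{Ar^2}{\ve^2}\leq\frac{Ar}{\Lambda}.
\]
Multiplying by $(\varsigma+Z\ve)^2/(Z^2\gamma_0^{2/q})\leq\Lambda^2/\ve^2$ gives $\theta\lambda(\varsigma+Z\ve)^2\leq A\Lambda r/\ve^2$. Now \eqref{repaired} and \eqref{split} imply \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
Let $\xi$ be the solution under $\upsilon\equiv1$ from the given state, and put $M=\xi-\EE\xi$. Then $\EE\xi(t)\to1$ and $\mathrm dM=-M\dd t+Z\xi\dd W_t$. Hence
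\[
\frac{\mathrm d}{\mathrm dt}\EE M^2=-(2-Z^2)\EE M^2+Z^2(\EE\xi)^2,\qquad\EE M(t)^2\to\frac{Z^2}{2-Z^2}.
\]
Moreover $\EE[M(t)\mid\F_s]=\ex^{-(t-s)}M(s)$ for $t\geq s$. So $\EE[M(t)Y]\to0$ for every $Y\in L^2(\F_s)$. Since $M$ is adapted and bounded in $L^2$, the same holds for every $Y\in L^2$, by conditioning on $\F_\infty$ and by density.

The simulation relation matches the run $\xi(0),\xi(\tau),\xi(2\tau),\dots$ with a run of the finite system. Some output $Y$ is therefore within distance $\ve$ of $\xi(k\tau)$ for infinitely many $k$. In particular $Y\in L^2$, and along these $k$,
\[
\ve^2\geq\operatorname{Var}\big(\xi(k\tau)-Y\big)\geq\EE M(k\tau)^2-2\EE[M(k\tau)Y]\longrightarrow\frac{Z^2}{2-Z^2}.\qedhere
\]
\end{proof}

\end{document}
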